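\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}

\begin{document}

\title{Upper and lower bounds for the higher spectral gaps of Stein's operator, by comparison with Pearson laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $g$ be the Stein kernel of a centered law with finite variance and a positive continuous density on an interval. We show that a one-sided bound on $g''$ controls the gaps between consecutive eigenvalues of $-gf''+xf'$. If $g''\leq2\alpha$ with $\alpha<1$, then below the essential spectrum of the Pearson law with $g''=2\alpha$ the eigenvalues are spaced at least as widely as the Pearson ones, in the scale that makes the latter equidistant. If $g''\geq2\alpha$, the comparison is reversed. Equality in a single such gap between positive isolated eigenvalues forces the law to be Pearson. For instance, all gaps are at least $1$ when $g$ is concave. When $g$ is also Lipschitz, we express each gap exactly through an average of $g''$.
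\end{abstract}

\section{Introduction}

This article starts from a hypothesis in the work of Eden and Viens \cite{EV} on tail estimates: the second derivative of the Stein kernel of their reference law is bounded above. We ask what a bound of this kind says about Stein's operator itself. It turns out to govern the whole sequence of spectral gaps, with the Pearson laws as the only extremal cases. We first recall the objects involved and the related literature, and then describe the results and the method.

\subsection{Stein kernels and the analysis of Eden and Viens}

Throughout, $Z$ is a centered random variable with finite variance. Its density $\rho$ is continuous and positive on an interval $(a,b)$, possibly unbounded, and vanishes elsewhere. Set
\begin{equation}
\varphi(x):=\int_x^b y\rho(y)\,dy,\qquad g(x):=\frac{\varphi(x)}{\rho(x)},\qquad a<x<b. \label{kernel}
\end{equation}
The function $g$ is the Stein kernel of $Z$, and $h\mapsto gh'-xh$ is the operator in Stein's equation \cite{Stein}. If $Z\in\mathbf{D}^{1,2}$ is a Wiener functional, then $g(Z)=\E[G|Z]$, where $G=\langle DZ,-DL^{-1}Z\rangle$; see \cite{NP,NV}. We call $Z$ Pearson when $g(x)=\alpha x^2+\beta x+\gamma$ on $(a,b)$. These laws are listed in \cite{AP}, and their variance is finite exactly when $\alpha<1$.

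Eden and Viens compare the tail of a Wiener functional with that of a reference law satisfying $g''<2$. The hypothesis enters through the function $Q=x^2-xg'+g$, whose derivative is $x(2-g'')$. This gives them estimates for Mills' ratio and for the solutions of Stein's equation. For recent pointwise estimates of those solutions, see \cite{RS}.

We study the spectrum instead. Let $\mathcal{H}$ be the space of locally absolutely continuous $f\in L^2(\rho)$ for which $\mathcal{E}(f):=\E[g(Z)f'(Z)^2]$ is finite. The self-adjoint operator of this form is $\mathcal{A}f=-gf''+xf'$. Its min-max values are
\begin{equation}
\lambda_n:=\inf_{\substack{V\subset\mathcal{H}\\ \dim V=n+1}}\ \sup_{f\in V\setminus\{0\}}\frac{\mathcal{E}(f)}{\E[f(Z)^2]},\qquad n\geq0. \label{minmax}
\end{equation}
Their limit $\lambda_\infty\leq\infty$ is the bottom of the essential spectrum, and each $\lambda_n<\lambda_\infty$ is an eigenvalue. When $\lambda_\infty=\infty$, the numbers $\sqrt{\lambda_n}$, $n\geq1$, are the singular values of Stein's operator from $L^2(\varphi)$ to $L^2(\rho)$.

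Every law has $\lambda_0=0$ and $\lambda_1=1$. This is the classical inequality $\operatorname{Var}f(Z)\leq\mathcal{E}(f)$, see \cite{Klaassen,Saumard}. For Pearson laws all the $\lambda_n$ are known (see \cite{Wong,BCLT}), and they depend only on $\alpha=g''/2$. Namely, $\lambda_n=\Lambda(n\wedge s_\alpha)$, where
\begin{equation}
\Lambda(s):=s\bigl(1-\alpha(s-1)\bigr),\qquad
s_\alpha:=\begin{cases}\infty&\text{if }\alpha\leq0,\\ (1+\alpha)/(2\alpha)&\text{if }0<\alpha<1.\end{cases} \label{Lambda}
\end{equation}

For general diffusions, Milman \cite{Milman} compares all eigenvalues with the Gaussian ones under a positive lower bound on the Bakry--\'Emery curvature. Our hypothesis gives no such bound. For smooth even $g$, that curvature equals $1+g''(0)/2$ at the origin, and it can be arbitrarily negative when $g$ is concave. Serres \cite{Serres} uses Stein's method to study the stability of higher eigenvalues.

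The closest work is that of Bonnefont and Joulin \cite{BJ}. They iterate intertwinings to obtain variational formulas for higher eigenvalues, and they estimate the gap between the first two positive ones. In that spirit, differentiating the eigenvalue equation twice bounds $\lambda_2$ in terms of $g''$, and we claim no novelty for this first case. Further differentiations bring in higher derivatives of $g$. To our knowledge, it has not been observed that $g''$ alone controls the later gaps.

\subsection{Summary of the results}

Fix $\alpha<1$. Inequalities on $g''$ are meant in the sense of distributions on $(a,b)$. Thus $g''\leq2\alpha$ says that $g(x)-\alpha x^2$ is concave. The function $\Lambda$ increases on $[1,s_\alpha)$, so for $n\geq1$ we may define $s_n\in[1,s_\alpha]$ by
\begin{equation}
\Lambda(s_n)=\lambda_n\wedge\Lambda(s_\alpha), \label{degree}
\end{equation}
with $\Lambda(\infty)=\infty$. For a Pearson law with parameter $\alpha$ and $n<s_\alpha$, the number $s_n=n$ is the degree of the $n$th eigenfunction, which is a polynomial.

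\begin{itemize}
\item (Theorem \ref{thm:gaps}) If $g''\leq2\alpha$, then for all $n\geq1$,
\[
s_{n+1}\geq(s_n+1)\wedge s_\alpha\qquad\text{and}\qquad\lambda_n\geq\Lambda(n\wedge s_\alpha).
\]
If $g''\geq2\alpha$, both inequalities are reversed.

\item (Theorem \ref{thm:rigid}) Under either hypothesis, if $s_{n+1}=s_n+1<s_\alpha$ and $\lambda_{n+1}<\lambda_\infty$ for a single $n\geq1$, then $Z$ is Pearson.

\item (Theorem \ref{thm:formula}) If $g$ is Lipschitz and $g''$ is bounded on one side, then for each $n\geq1$ there is a positive probability density $\nu_n$ on $(a,b)$ such that
\[
(\lambda_{n+1}-\lambda_n)^2=1-(\lambda_n+\lambda_{n+1}-1)\int_a^b\nu_n\,g''.
\]

\item (Corollaries \ref{cor:concave} and \ref{cor:BL}) All the differences $\lambda_{n+1}-\lambda_n$ are at least $1$ if $g$ is concave, and at most $1$ if $g$ is convex. The same holds for the spectrum of the Brascamp--Lieb inequality for a density $e^{-V}$ on $\R$ with finite Fisher information, according as $V''>0$ is log-concave or log-convex.

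\item (Proposition \ref{prop:converse}) For $g\in C^2$, the condition $g''\leq2\alpha$ is also necessary if the comparison is to persist when the kernel is recentered and multiplied by a small constant.
\end{itemize}

The proofs rest on a bilinear expression $F$ in the derivatives of two solutions of the eigenvalue equation. Like the function $Q$ above, $F$ has a derivative that factors: it is a multiple of $g''-2\alpha$ times a Wronskian. The identity belongs to the family of hypervirial relations \cite{Hirschfelder}. Written for the solutions themselves, such a relation would involve four derivatives of $g$; written for their derivatives, it involves only $g''$. Counting eigenvalues through the zeros of a Wronskian is an idea of Gesztesy, Simon and Teschl \cite{GST}. An earlier instance of a differential inequality that orders excited states against those of a solvable model is the theorem of Baumgartner, Grosse and Martin \cite{BGM} on radial Schr\"odinger operators.

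Section 2 reduces the problem to counting zeros and develops the identities. The three theorems are proved in Section 3, and Section 4 draws consequences. The Appendix contains proofs of three standard lemmas, followed by examples.

\section{Stein's operator}

\subsection{Background and classical results}

\noindent\textbf{The endpoints.} The function $\varphi$ is positive and $C^1$ on $(a,b)$, tends to $0$ at both ends, and satisfies $\varphi'=-x\varphi/g$. Hence
\begin{equation}
\int_0^b\frac{x\,dx}{g(x)}=\int_a^0\frac{|x|\,dx}{g(x)}=\infty. \label{diverge}
\end{equation}
Suppose $h$ is continuous and has no zero on $[x_0,b)$. By (\ref{diverge}) and the Cauchy--Schwarz inequality,
\begin{equation}
\int_{x_0}^bx^2h^2\rho\,dx<\infty\quad\Longrightarrow\quad\int_{x_0}^b\frac{dx}{g\varphi h^2}=\infty. \label{CS}
\end{equation}
Replacing $Z$ by $-Z$ preserves the $\lambda_n$ and any bound on $g''$. Each statement about $b$ therefore has a mirror image at $a$.\medskip

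\noindent\textbf{The equation for the derivatives.} If $\mathcal{A}f=\lambda f$, then $h=f'$ solves
\begin{equation}
(g\varphi h')'+(\lambda-1)\varphi h=0. \tag{$E_\lambda$}
\end{equation}
With $p:=gh'$, this reads $h'=p/g$ and $p'=xp/g-(\lambda-1)h$. By a \emph{solution} we mean a real solution on $(a,b)$ that is not identically zero. No boundary condition is imposed. For a compact interval $J\subset(a,b)$, let $\lambda_1(J)<\lambda_2(J)<\cdots$ be the Dirichlet eigenvalues of $(E_\lambda)$ on $J$.

\begin{lemma}\label{lem:reduce}
Let $S:L^2(\varphi)\to L^2(\rho)$ be the closure of $h\mapsto xh-gh'$ on $C^1_c(a,b)$. On its domain,
\begin{equation}
\|Sh\|^2_{L^2(\rho)}=\int_a^b(gh'^2+h^2)\varphi\,dx. \label{form}
\end{equation}
The min-max values of $\mathcal{B}:=S^*S$ are $1=\lambda_1\leq\lambda_2\leq\cdots$, and its eigenfunctions are the derivatives of the non-constant eigenfunctions of $\mathcal{A}$. For $n\geq1$ we have $\lambda_n(J)\downarrow\lambda_n$ as $J\uparrow(a,b)$. Moreover:
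\begin{enumerate}
\item if $\lambda_n<\lambda$, some solution of $(E_\lambda)$ has at least $n+1$ zeros;
\item if some solution of $(E_\lambda)$ has at least $n+1$ zeros, then $\lambda_n\leq\lambda$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Wronskians and angles.} From now on $h$ solves $(E_\lambda)$ and $k$ solves $(E_\mu)$. We write
\[
p:=gh',\qquad q:=gk',\qquad\delta:=\lambda-\mu,\qquad\tau:=\lambda+\mu-1.
\]
The Wronskian $W:=\varphi(hq-pk)$ satisfies
\begin{equation}
W'=\delta\varphi hk. \label{Wprime}
\end{equation}
Continuous Pr\"ufer angles $\theta,\omega$ are defined by $(h,\varphi p)=r_1(\sin\theta,\cos\theta)$ and $(k,\varphi q)=r_2(\sin\omega,\cos\omega)$, with $r_1,r_2>0$. Then $W=r_1r_2\sin(\theta-\omega)$.

\begin{lemma}\label{lem:prufer}
Let $\mu<\lambda$. Whenever one of $\theta$, $\omega$, $\theta-\omega$ meets a multiple of $\pi$, it crosses that multiple strictly upwards. In particular, $W$ changes sign at each of its zeros.
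\end{lemma}

\begin{lemma}\label{lem:consecutive}
Suppose $n\geq1$ and $\lambda_{n+1}<\lambda_\infty$. Then $\mu:=\lambda_n<\lambda:=\lambda_{n+1}$, and $\mathcal{B}$ has corresponding eigenfunctions $k,h$ with the following properties.
\begin{enumerate}
\item $W>0$ on $(a,b)$, and $W$ tends to $0$ at both ends.
\item The functions $p,q,xh,xk$ belong to $L^2(\rho)$.
\item Along some sequence $J_j\uparrow(a,b)$, Dirichlet eigenfunctions for $\lambda_{n+1}(J_j)$ converge to $h$ in $C^1_{\mathrm{loc}}(a,b)$.
\end{enumerate}
\end{lemma}

\subsection{Properties of solutions of the eigenvalue equation}

In this subsection $\mu<\lambda$, and $g''$ is bounded on one side. Then $g$ is locally Lipschitz, its right derivative $g'$ has locally bounded variation, and $g''$ is a measure. First derivatives of locally Lipschitz functions are taken from the right, and formulas involving $g''$ are understood as statements about measures. Define
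\begin{align*}
B&:=\varphi\bigl(2pq-x(pk+hq)+\tau ghk\bigr), & F&:=(\tau g'-x)W-\delta B,\\
T&:=\varphi\bigl(2p^2-2xph+\tau gh^2\bigr), & \eta&:=\delta^2-1+\tau g''.
\end{align*}
We also set $w:=\varphi h^2$, and $\kappa:=p/h$ wherever $h\neq0$. The definitions show that
\begin{equation}
F=-c\,\delta\,T\quad\text{at any point where }(k,q)=c\,(h,p). \label{atzero}
\end{equation}

\begin{lemma}\label{lem:identities}
On $(a,b)$,
\begin{equation}
F'=\eta W\qquad\text{and}\qquad T'W-TW'=wF. \label{key}
\end{equation}
On any interval where $h\neq0$,
\begin{equation}
\frac{T'}{w}=\tau g'+(\delta-1)x-2\delta\kappa,\qquad 2\kappa'=1-\delta-\frac{T}{gw}, \label{first}
\end{equation}
and
\begin{equation}
\Bigl(\frac{T'}{w}\Bigr)'=\frac{\delta T}{gw}+\eta,\qquad\Bigl(\frac{W'}{w}\Bigr)'=\frac{\delta W}{gw}. \label{second}
\end{equation}
\end{lemma}

\begin{proof}
The two differential equations give
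\begin{align*}
(\varphi pq)'/\varphi&=xpq/g-(\lambda-1)hq-(\mu-1)pk,\\
\bigl(\varphi(pk+hq)\bigr)'/\varphi&=2pq/g-(\lambda+\mu-2)hk,\\
(\varphi ghk)'/\varphi&=(g'-x)hk+pk+hq.
\end{align*}
In $B'$ the terms containing $pq$ cancel, and we are left with
\[
B'=-\delta W+(\tau g'-x)\varphi hk.
\]
Together with (\ref{Wprime}), this gives $F'=(\tau g''-1+\delta^2)W$.

The same three formulas, with $(k,q,\mu)$ replaced by $(h,p,\lambda)$, give
\[
T'=\varphi\bigl[(\tau g'+(\delta-1)x)h^2-2\delta ph\bigr].
\]
This is the first half of (\ref{first}). The second half is a restatement of the Riccati equation
\begin{equation}
g\kappa'=x\kappa-\kappa^2-(\lambda-1)g. \label{riccati}
\end{equation}
Differentiating the first half of (\ref{first}) and inserting the second proves the equation for $T$ in (\ref{second}). The equation for $W$ follows from $W'/w=\delta k/h$.

Finally, where $h\neq0$,
\[
\frac{T'W-TW'}{w}=(\tau g'-x)W+\delta\Bigl[(x-2\kappa)W-\frac{Tk}{h}\Bigr],
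\]
and expanding the bracket gives $-B$. At a zero of $h$, all of $T'$, $W'$ and $w$ vanish.
\end{proof}

The equations (\ref{second}) obey a maximum principle.

\begin{lemma}\label{lem:max}
Suppose $h$ has no zero in $[u,v)$, where $a<u<v\leq b$. Let $U$ be a linear combination of $T$ and $W$ such that $(U'/w)'\geq\delta U/(gw)$ there.
\begin{enumerate}
\item If $U>0$ and $U'>0$ at some point of $[u,v)$, then $U$ and $U'/w$ increase from that point up to $v$.
\item If $U(u)\leq0$ and $\liminf_{x\uparrow v}U(x)\leq0$, then $U\leq0$ on $[u,v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In Point 1, $U'/w$ increases as long as $U$ is positive. So $U'$ stays positive, and $U$ cannot return to $0$. In Point 2, if $U$ took a positive value, there would be a point where $U$ and $U'$ are both positive. Point 1 would then contradict the condition at $v$.
\end{proof}

We now choose $\mu$ and $\lambda$ one step apart on the Pearson scale:
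\begin{equation}
\mu=\Lambda(s),\qquad\lambda=\Lambda(s+1),\qquad\text{where }\alpha<1\text{ and }0<s<s_\alpha-1. \label{step}
\end{equation}
Then $\lambda>1$ and
\begin{equation}
\delta=1-2\alpha s>\max(\alpha,0),\qquad\tau=2s(1-\alpha s)>0,\qquad\eta=\tau(g''-2\alpha). \label{constants}
\end{equation}
The last equality holds because $1-\delta^2=2\alpha\tau$.

\begin{lemma}\label{lem:laguerre}
Assume (\ref{step}) and $g''\leq2\alpha$. Then $T\geq0$ between any two zeros of $h$.
\end{lemma}

\begin{proof}
At a zero of $h$ we have $T=2\varphi p^2>0$. Let $u_0<v$ be consecutive zeros. Since $\eta\leq0$, Point 2 of Lemma \ref{lem:max} applies to $U=-T$ on $[u,v)$, for every $u>u_0$ close enough to $u_0$.
\end{proof}

\begin{remark}
If $h=f'$ with $-gf''+xf'=\lambda f$, then $T$ is a positive multiple of $sf'^2-(s+1)ff''$. Lemma \ref{lem:laguerre} thus says that $f$ satisfies Laguerre's inequality for real-rooted polynomials of degree $s+1$, although $s$ need not be an integer.
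\end{remark}

Under the opposite bound on $g''$ we need information near the endpoints. The next lemma supplies it without any growth condition on $g$.

\begin{lemma}\label{lem:end}
Suppose $\lambda>1$, $0<x_0<b$, and $h$ has no zero in $[x_0,b)$.
\begin{enumerate}
\item We have $\kappa>0$ on $[x_0,b)$.
\item If (\ref{step}) holds and $g''\geq2\alpha$, then $T(x_0)$ and $T'(x_0)$ are not both positive.
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $h>0$ on $[x_0,b)$, so that $\varphi p$ is strictly decreasing there. If $p\leq0$ at some point, then $h'\leq-c/(g\varphi)$ near $b$ for some $c>0$. Since $\E[Z^2]<\infty$, applying (\ref{CS}) to the constant function $1$ shows that $h\to-\infty$. This contradiction proves Point 1.

For Point 2, suppose $T(x_0)>0$ and $T'(x_0)>0$. By Lemma \ref{lem:max}, $T$ and $R:=T'/w$ are positive and increasing on $[x_0,b)$. Put $\Theta:=T/w$ and $z:=\alpha sx-\kappa$. From (\ref{first}) and $w'/w=(2\kappa-x)/g$ we get
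\begin{equation}
z'=\frac{\Theta}{2g}>0,\qquad\Theta'=R+\frac{x-2\kappa}{g}\,\Theta. \label{ztheta}
\end{equation}

We claim that $x-2\kappa>0$ near $b$. If $b=\infty$, this holds because $x-2\kappa=\delta x+2z$ and $z$ increases. If $b<\infty$, the limit $g'(b-)$ exists, and
\begin{equation}
g'(b-)\leq0, \label{finiteend}
\end{equation}
since otherwise $g$ would be bounded away from $0$ near $b$, contrary to (\ref{diverge}). By (\ref{first}), $R>0$ means that $\delta(x-2\kappa)>x-\tau g'$, and the right side is positive near $b$. This proves the claim.

It follows that $\Theta'\geq R(x_0)>0$ near $b$, so that $\Theta\geq cx$ near $b$ for some $c>0$. By (\ref{ztheta}) and (\ref{diverge}), $z\to+\infty$. But $z<\alpha sx$ by Point 1. This is a contradiction unless $b=\infty$ and $\alpha>0$.

In that remaining case set $y:=z/x$. For large $x$ we have $0<y<\alpha s<\tau/2$, where the last inequality uses $\alpha(s+1)<1$. The function $\psi:=g-\alpha x^2$ is convex, so $\psi\geq-Cx$ for large $x$. Substituting $\kappa=\alpha sx-z$ gives $\Theta=2z^2+2\delta xz+\tau\psi$, and therefore
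\[
xgy'=\frac{\Theta}{2}-yg=z^2+(\delta-\alpha)xz+\Bigl(\frac{\tau}{2}-y\Bigr)\psi\geq\frac{\delta-\alpha}{2}\,xz
\]
for large $x$, because $\delta>\alpha$ and $z\to\infty$. Thus $y'/y\geq(\delta-\alpha)x/(2g)$. By (\ref{diverge}), $y\to\infty$, which contradicts $y<\alpha s$.
\end{proof}

\section{Main results}

\subsection{An exact formula for the gaps}

We begin with the case in which the first identity of (\ref{key}) can be integrated over the whole support.

\begin{theorem}\label{thm:formula}
Suppose $g$ is Lipschitz on $(a,b)$ and $g''$ is bounded above or below. Then $\lambda_\infty=\infty$. Let $f_n$ be an eigenfunction of $\mathcal{A}$ for $\lambda_n$. For every $n\geq1$, the function $g^2\rho\,(f_{n+1}''f_n'-f_{n+1}'f_n'')$ is a non-zero multiple of a positive continuous probability density $\nu_n$, and
\begin{equation}
(\lambda_{n+1}-\lambda_n)^2=1-(\lambda_n+\lambda_{n+1}-1)\int_a^b\nu_n(x)\,g''(dx). \label{formula}
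\end{equation}
The integral converges absolutely.
\end{theorem}

\begin{proof}
We have $g\leq C(1+|x|)$, and (\ref{diverge}) forces $g\to0$ at a finite endpoint. Hence at both ends $g/x^2\to0$ and $\int dx/g$ diverges. For $u$ in the domain of $S$, (\ref{form}) gives
\[
\|xu\|_{L^2(\rho)}\leq\|Su\|_{L^2(\rho)}+\|gu'\|_{L^2(\rho)}\leq2\|Su\|_{L^2(\rho)}.
\]
For a compact interval $J$ with $0$ in its interior, it follows that
\[
\int_{(a,b)\setminus J}u^2\varphi\,dx\leq4\|Su\|_{L^2(\rho)}^2\sup_{(a,b)\setminus J}\frac{g}{x^2}.
\]
Together with Rellich's theorem on $J$, this shows that the domain of $S$ embeds compactly in $L^2(\varphi)$. So $\lambda_\infty=\infty$.

Take $k,h$ from Lemma \ref{lem:consecutive}. By that lemma the eigenvalues are simple, so $k$ and $h$ are multiples of $f_n'$ and $f_{n+1}'$. The bounds on $g$ and $g'$ give
\[
W+\frac{|F|}{g}\leq C\rho\,\bigl(|p|+(1+|x|)|h|\bigr)\bigl(|q|+(1+|x|)|k|\bigr),
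\]
and the right side is integrable. Thus $\nu_n:=W/\int W$ is a probability density. Since $\int dx/g$ diverges at both ends, there are sequences $a_j\downarrow a$ and $b_j\uparrow b$ along which $F\to0$. By (\ref{key}),
\[
\int_{(a_j,b_j]}W\,(\delta^2-1+\tau g'')\longrightarrow0.
\]
Here $W$ is positive and integrable, $\tau>0$, and $g''$ is bounded on one side. Monotone convergence now gives both the absolute convergence and (\ref{formula}).
\end{proof}

\subsection{General comparison results}

Without the Lipschitz condition there may be essential spectrum, and the boundary terms above need not vanish. We therefore count zeros instead of integrating.

\begin{theorem}\label{thm:gaps}
Let $\alpha<1$, and define $s_n$ by (\ref{degree}).
\begin{enumerate}
\item If $g''\leq2\alpha$, then $s_{n+1}\geq(s_n+1)\wedge s_\alpha$ and $\lambda_n\geq\Lambda(n\wedge s_\alpha)$ for all $n\geq1$.
\item If $g''\geq2\alpha$, then $s_{n+1}\leq(s_n+1)\wedge s_\alpha$ and $\lambda_n\leq\Lambda(n\wedge s_\alpha)$ for all $n\geq1$.
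\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Point 1]
We may assume $s_{n+1}<s_\alpha$. Choose $s$ with $s_{n+1}<s+1<s_\alpha$, and take $\mu,\lambda$ as in (\ref{step}). By Lemma \ref{lem:reduce}, some solution $h$ of $(E_\lambda)$ has consecutive zeros $x_0<\cdots<x_{n+1}$. Choose its sign so that $p(x_0)>0$. Let $k$ solve $(E_\mu)$ with $(k,q)=(h,p)$ at $x_0$, and set $\theta(x_0)=\omega(x_0)=0$. Then $\theta(x_{n+1})=(n+1)\pi$, and (\ref{atzero}) gives $F(x_0)=-\delta T(x_0)<0$.

Suppose that $\theta-\omega$ reaches $\pi$ for the first time at a point $v\leq x_{n+1}$. By Lemma \ref{lem:prufer}, $W>0$ on $(x_0,v)$. Since $\eta\leq0$, (\ref{key}) gives $F(v)\leq F(x_0)<0$. On the other hand, $(k,q)$ is a negative multiple of $(h,p)$ at $v$. So $F(v)\geq0$ by (\ref{atzero}) and Lemma \ref{lem:laguerre}, a contradiction.

Hence $\omega(x_{n+1})>n\pi$, and $k$ has at least $n+1$ zeros, counting $x_0$. By Lemma \ref{lem:reduce}, $1\leq\lambda_n\leq\Lambda(s)$. As $\Lambda(s)-1=(s-1)(1-\alpha s)$, we get $s\geq1$ and then $s_n\leq s$. Letting $s+1\downarrow s_{n+1}$ proves the first inequality. The second follows by induction from $s_1=1$.
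\end{proof}

\begin{proof}[Proof of Point 2]
For the first inequality we may assume $s_n+1<s_\alpha$. Choose $s$ with $s_n<s<s_\alpha-1$, and take $\mu,\lambda$ as in (\ref{step}). Some solution $k$ of $(E_\mu)$ has at least $n+1$ zeros. We will find a solution $h$ of $(E_\lambda)$ with at least $n+2$ zeros. This gives $s_{n+1}\leq s+1$, and we then let $s\downarrow s_n$.

The condition $F(0)=0$ is linear in $(h(0),p(0))$, so some solution $h$ satisfies it. Since $\tau>0$, we have $T(0)>0$, and (\ref{atzero}) shows that $W(0)\neq0$. Choose the sign of $h$ and the angles so that $0<\theta(0)-\omega(0)<\pi$. We may assume that $h$ has finitely many zeros.

Write $i:=\lfloor\theta/\pi\rfloor$ and $j:=\lfloor\omega/\pi\rfloor$. The numbers of zeros of $h$ and $k$ in $(u,v]$ are $i(v)-i(u)$ and $j(v)-j(u)$. It therefore suffices to find points $v$ arbitrarily close to $b$ with $i(v)\geq j(v)+1$, and points $u$ arbitrarily close to $a$ with $i(u)\leq j(u)$.

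If $W$ vanishes somewhere in $(0,b)$, then $\theta\geq\omega+\pi$ from that point on, and any later $v$ will do. Otherwise $W>0$ on $[0,b)$. Since $\eta\geq0$, (\ref{key}) shows that $F\geq0$ there and that $T/W$ is non-decreasing. Hence
\[
T>0\quad\text{and}\quad T'\geq\frac{TW'}{W}=\frac{\delta\varphi T}{W}\,hk\qquad\text{on }[0,b).
\]
Take $v>0$ beyond all zeros of $h$, with $k(v)\neq0$. Lemma \ref{lem:end} gives $T'(v)\leq0$, so $h(v)k(v)<0$. As $0<\theta(v)-\omega(v)<\pi$, this means that $i(v)=j(v)+1$.

If $W$ vanishes somewhere in $(a,0)$, then $\theta\leq\omega$ to the left of that point, and any such $u$ will do. Otherwise $F\leq0$ on $(a,0]$, and there $T>0$ and $T'\leq\delta\varphi Thk/W$. Take $u<0$ to the left of all zeros of $h$, with $k(u)\neq0$ and $g$ differentiable at $u$. The mirror image of Lemma \ref{lem:end} gives $T'(u)\geq0$. So $h(u)k(u)>0$ and $i(u)=j(u)$. This proves the first inequality.

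By induction, $s_n\leq n\wedge s_\alpha$. In view of (\ref{degree}), it remains to show that $\lambda_\infty\leq\Lambda(s_\alpha)=(1+\alpha)^2/(4\alpha)$ when $\alpha>0$. In this case $g'$ is strictly increasing. By (\ref{finiteend}) and its mirror image, one endpoint is infinite, say $b$. Let $\lambda>\Lambda(s_\alpha)$, and choose $\alpha'\in(0,\alpha)$ with $\lambda>(1+\alpha')^2/(4\alpha')$. Then $g\geq\alpha'x^2$ for large $x$.

If a solution of $(E_\lambda)$ had finitely many zeros, then $y:=\kappa/x$ would be positive for large $x$, by Lemma \ref{lem:end}. Equation (\ref{riccati}) would give
\[
\frac{g}{x}\,y'=y-y^2-(\lambda-1+y)\frac{g}{x^2}\leq\frac{(1-\alpha')^2}{4}-\alpha'(\lambda-1)<0.
\]
By (\ref{diverge}), $y\to-\infty$, which is impossible. So every solution has infinitely many zeros, and $\lambda_\infty\leq\lambda$ by Lemma \ref{lem:reduce}.
\end{proof}

A Pearson law satisfies both hypotheses, so all the bounds in Theorem \ref{thm:gaps} are attained. Conversely, one extremal gap is enough to identify the Pearson class.

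\begin{theorem}\label{thm:rigid}
Let $\alpha<1$, and assume that $g''\leq2\alpha$ or that $g''\geq2\alpha$. Suppose that $s_{n+1}=s_n+1<s_\alpha$ and $\lambda_{n+1}<\lambda_\infty$ for some $n\geq1$. Then $g''=2\alpha$ on $(a,b)$.
\end{theorem}

\begin{proof}
Take $k,h$ from Lemma \ref{lem:consecutive}, so that (\ref{step}) holds with $s=s_n$. Since $W>0$ and $F'=\tau(g''-2\alpha)W$, it suffices to prove that $F\equiv0$. By Lemma \ref{lem:reduce}, $h$ has finitely many zeros. Let $u>0$ be any point beyond them, and put $C:=T(u)/W(u)$.

Assume first that $g''\leq2\alpha$, so that $F$ is non-increasing. For large $j$ we can write $\lambda_{n+1}(J_j)=\Lambda(s^{(j)}+1)$ with $s^{(j)}<s_\alpha-1$ and $s^{(j)}\to s$. Apply Lemma \ref{lem:laguerre} to the Dirichlet eigenfunctions on $J_j$, with parameter $s^{(j)}$. In the limit we get $T\geq0$ on $(a,b)$. Since $W(b-)=0$, Lemma \ref{lem:max} applies to $U=CW-T$ and gives $T/W\geq C$ on $[u,b)$. As $u$ is arbitrary, $T/W$ is non-decreasing near $b$. By (\ref{key}), $F\geq0$ near $b$. The mirror argument gives $F\leq0$ near $a$. Hence $F\equiv0$.

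Assume now that $g''\geq2\alpha$, so that $F$ is non-decreasing. We claim that $\liminf_{x\uparrow b}T\leq0$. Otherwise $(T'/w)'\geq c/(gw)$ near $b$ for some $c>0$. Since $xh\in L^2(\rho)$, (\ref{CS}) would make $T'$ positive near $b$, contrary to Lemma \ref{lem:end}. We may therefore apply Lemma \ref{lem:max} to $U=T-CW$. It shows that $T/W$ is non-increasing near $b$, so $F\leq0$ there. Likewise $F\geq0$ near $a$, and again $F\equiv0$.
\end{proof}

\section{Consequences}

\subsection{Comparisons to normal and Gamma laws}

The Pearson laws with $\alpha=0$ are the normal laws and the centered affine images of Gamma laws. We call the latter Gamma for short. For $\alpha=0$ we have $s_n=\lambda_n$, and Theorems \ref{thm:gaps} and \ref{thm:rigid} take the following form.

\begin{corollary}\label{cor:concave}
If $g$ is concave, then $\lambda_{n+1}-\lambda_n\geq1$ for all $n\geq0$; in particular the spectrum is discrete. If $g$ is convex, then $\lambda_{n+1}-\lambda_n\leq1$ for all $n\geq0$. In either case, equality for one $n\geq1$ with $\lambda_{n+1}<\lambda_\infty$ implies that $Z$ is normal or Gamma.
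\end{corollary}

The Brascamp--Lieb inequality \cite{BL} corresponds to $\lambda_1=1$ under the change of variables used by Fathi \cite{Fathi} to construct Stein kernels. The same change of variables transfers our result to the rest of its spectrum.

\begin{corollary}\label{cor:BL}
Let $e^{-V}$ be a probability density on $\R$ with $V\in C^2$, $V''>0$ and $\int V'^2e^{-V}<\infty$. Let $\lambda_0\leq\lambda_1\leq\cdots$ be the min-max values in $L^2(e^{-V})$ of the form $\int(u'^2/V'')e^{-V}$ on its maximal domain. If $V''$ is log-concave, then $\lambda_{n+1}-\lambda_n\geq1$ for all $n$. If $V''$ is log-convex, then $\lambda_{n+1}-\lambda_n\leq1$ for all $n$.
\end{corollary}

\begin{proof}
Let $Y$ have density $e^{-V}$, and put $Z:=V'(Y)$. Then $Z$ is centered with finite variance. At $x=V'(t)$ we have $\rho(x)=e^{-V(t)}/V''(t)$ and $\varphi(x)=e^{-V(t)}$, so $g(x)=V''(t)$. The substitution $u=f\circ V'$ turns $\mathcal{E}$ into the stated form. Finally, $g'(x)=(\log V'')'(t)$, so $g$ is concave or convex whenever $\log V''$ is.
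\end{proof}

On a fixed Wiener chaos, the concave case occurs only with equality.

\begin{corollary}
Let $X\neq0$ belong to the Wiener chaos of order $r\geq1$. If $\E[G|X=x]$ has a concave version on the interior of the support of $X$, then $X$ is normal or Gamma.
\end{corollary}

\begin{proof}
The variable $X$ has a density, its support is an interval, and $g\rho=\varphi$ almost everywhere \cite{NP,NV}. A concave version of $g$ is then positive and continuous, so our standing assumptions hold. Moreover $G=\|DX\|^2/r$. If $f$ is a polynomial of degree at most $2$, then $f(X)$ has no chaos component of order above $2r$. Hence $\mathcal{E}(f)=\E\|Df(X)\|^2/r\leq2\E[f(X)^2]$. Thus $\lambda_2\leq2$, and the equality case of Corollary \ref{cor:concave} applies.
\end{proof}

\subsection{The role of the hypothesis}

A pointwise comparison of kernels is what drives the tail estimates of \cite{EV}. It does not suffice for the spectrum.

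\begin{remark}
The $\lambda_n$ do not change when $Z$ is rescaled, and any bounded kernel can be rescaled to satisfy $g\leq1$. The uniform law has a bounded kernel and $\lambda_2=3$. The bounded kernel $\min(1+x^2/4,K)$ has $\lambda_2<2$ for large $K$. Indeed, $\lambda_2\leq\lambda_2(J)$, the number $\lambda_2(J)$ depends only on the restriction of $g$ to $J$, and the kernel $1+x^2/4$ has $\lambda_2=3/2$. So $g\leq1$ places $\lambda_2$ on neither side of the Gaussian value $2$.
\end{remark}

For $m\in(a,b)$ and $0<\varepsilon\leq1/2$, put
\[
g_\varepsilon(x):=\varepsilon g(m+x),\qquad\varphi_\varepsilon(x):=\exp\Bigl(-\int_0^x\frac{y\,dy}{g_\varepsilon(y)}\Bigr),\qquad a-m<x<b-m.
\]
By (\ref{diverge}), $\varphi_\varepsilon$ vanishes at both ends. Hence $\varphi_\varepsilon/g_\varepsilon$ is proportional to the density of a centered variable $Z_{m,\varepsilon}$ with kernel $g_\varepsilon$. Its variance is proportional to $\int\varphi_\varepsilon$, which is finite because $\varphi_\varepsilon(x)\leq C\varphi(m+x)$ near an infinite endpoint.

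\begin{proposition}\label{prop:converse}
Let $g\in C^2(a,b)$ and $\alpha<1$. Then $g''\leq2\alpha$ if and only if, for each $m\in(a,b)$, we have $\lambda_2(Z_{m,\varepsilon})\geq2(1-\varepsilon\alpha)$ for all small $\varepsilon$.
\end{proposition}

\begin{proof}
If $g''\leq2\alpha$, apply Theorem \ref{thm:gaps} with $\varepsilon\alpha$ in place of $\alpha$.

For the converse, fix $\chi\in C_c^\infty(a-m,b-m)$ equal to $1$ near $0$, and set $u:=x\chi-(g_\varepsilon\chi)'$. Then $u\varphi_\varepsilon=-(\chi g_\varepsilon\varphi_\varepsilon)'$. So $u$ is orthogonal in $L^2(\varphi_\varepsilon)$ to the constant $1$, which is an eigenfunction of $\mathcal{B}$ for $\lambda_1$. By (\ref{form}) and an integration by parts in the denominator,
\[
\lambda_2(Z_{m,\varepsilon})\leq1+\frac{\int u'^2\,g_\varepsilon\varphi_\varepsilon\,dx}{\int\chi u'\,g_\varepsilon\varphi_\varepsilon\,dx}.
\]
The function $u'$ is bounded uniformly in $\varepsilon$ and equals $1-\varepsilon g''(m+x)$ near $0$. Normalize $g_\varepsilon\varphi_\varepsilon\,dx$ to be a probability on the support of $\chi$. It then gives mass $O(e^{-c/\varepsilon})$ to the complement of any fixed neighborhood of $0$. Therefore $\lambda_2(Z_{m,\varepsilon})\leq2-\varepsilon g''(m)+o(\varepsilon)$, which forces $g''(m)\leq2\alpha$.
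\end{proof}

\section{Appendix}

\subsection{Proofs of the standard lemmas}

We use Sturm's theorem for regular problems \cite{Zettl}: the Dirichlet eigenvalues on $J$ are simple, and the $n$th eigenfunction has exactly $n-1$ interior zeros.\medskip

\begin{proof}[Proof of Lemma \ref{lem:prufer}]
At a zero of $h$ we have $\theta'=1/(g\varphi)>0$, and likewise for $\omega$ at a zero of $k$. Suppose $\theta-\omega=l\pi$ at a point. There $(k,q)=c(h,p)$, where $c$ has the sign $(-1)^l$. The product $hk$ has this sign on a punctured neighborhood of the point, whether or not $h$ vanishes at it. By (\ref{Wprime}), $(-1)^lW=r_1r_2\sin(\theta-\omega-l\pi)$ is strictly increasing nearby.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reduce}]
For $h\in C_c^1$ we have $(xh-gh')\rho=-(\varphi h)'$, and $\varphi h$ ranges over all of $C_c^1$. The adjoint of this operator is therefore $f\mapsto f'$ with domain $\mathcal{H}$. That domain is dense, so the closure $S$ exists, and $\mathcal{A}=SS^*$. Expanding the square and using
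\[
-\int x\varphi\,(h^2)'\,dx=\int h^2(\varphi-x^2\rho)\,dx
\]
proves (\ref{form}) on $C_c^1$, and hence on the domain of $S$.

Thus $\mathcal{B}\geq1$, while the kernel of $\mathcal{A}$ consists of the constants. By polar decomposition (see \cite{Deift}), $\mathcal{B}$ is unitarily equivalent to the restriction of $\mathcal{A}$ to centered functions, and $S^*$ maps eigenspaces onto eigenspaces. The function $f(x)=x$ has $\mathcal{E}(f)=\int\varphi=\E[Z^2]$. So $\lambda_1=1$, and $x$ is an eigenfunction.

Since $C_c^1$ is a form core for $\mathcal{B}$, the min-max principle gives $\lambda_n(J)\downarrow\lambda_n$. If $\lambda_n<\lambda$, choose $J$ with $\lambda_n(J)<\lambda$. By Lemma \ref{lem:prufer}, a solution of $(E_\lambda)$ vanishing at the left end of $J$ has at least $n+1$ zeros in $J$. Conversely, if $J$ is the interval spanned by $n+1$ consecutive zeros of a solution, then $\lambda=\lambda_n(J)\geq\lambda_n$.
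\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:consecutive}]
Let $J_j\uparrow(a,b)$. For $l\leq n+1$, let $h_{l,j}$ be the $l$th Dirichlet eigenfunction on $J_j$, extended by zero and normalized in $L^2(\varphi)$. Along a subsequence these converge in $L^2(\varphi)$ to orthonormal eigenfunctions $h_l$ of $\mathcal{B}$. To see this, argue by induction on $l$. The functions $h_{l,j}$ are asymptotically orthogonal to $h_1,\dots,h_{l-1}$, and their energies tend to $\lambda_l$. On the orthogonal complement of $h_1,\dots,h_{l-1}$, the value $\lambda_l$ is the bottom of the spectrum, and it is isolated with finite multiplicity.

On a fixed compact interval, the $L^2$ norm of a solution of $(E_\lambda)$ controls its Cauchy data, uniformly for bounded $\lambda$. So the convergence also holds in $C^1_{\mathrm{loc}}$, and the limits solve the limiting equations. Put $k:=h_n$ and $h:=h_{n+1}$. This gives Point 3. Point 2 follows from (\ref{form}) and $Sh=xh-p$, and likewise for $k$.

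Up to a choice of signs, the difference of the angles of $h_{n+1,j}$ and $h_{n,j}$ runs from $0$ to $\pi$ across $J_j$. By Lemma \ref{lem:prufer} their Wronskian has no interior zero, and we take it positive. Integrating (\ref{Wprime}) and passing to the limit gives
\[
W(x)=\delta\int_a^x\varphi hk\,dy\geq0.
\]
If $\delta=0$, then $h$ and $k$ would be proportional, although they are orthonormal. So $\delta>0$. Since $W$ changes sign at each zero, $W>0$. Finally $W(a+)=0$, and $W(b-)=0$ by orthogonality.
\end{proof}

\subsection{Examples outside the Pearson class}

\begin{itemize}
\item \emph{Truncated normal laws.} Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Condition a standard normal variable on an interval $(c_1,c_2)\neq\R$, and let $m$ be the resulting mean. After centering, the kernel is
\[
g(y-m)=1-C_1\frac{\Phi(-y)}{\phi(y)}-C_2\frac{\Phi(y)}{\phi(y)},
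\]
where $C_1=\int_{-\infty}^{c_1}(m-u)\phi(u)\,du$ and $C_2=\int_{c_2}^\infty(u-m)\phi(u)\,du$. These constants are non-negative and not both zero. The ratios $\Phi(\pm y)/\phi(y)=\int_0^\infty e^{\pm yt-t^2/2}\,dt$ are strictly convex, so $g$ is strictly concave. Hence $\lambda_{n+1}-\lambda_n>1$ for every $n\geq1$.

\item \emph{The Laplace law.} For $\rho(x)=e^{-|x|}/2$ the kernel is $1+|x|$. Formula (\ref{formula}) gives, for every $n\geq1$,
\[
(\lambda_{n+1}-\lambda_n)^2=1-2(\lambda_n+\lambda_{n+1}-1)\,\nu_n(0)<1.
\]

\item \emph{The logistic law.} Here $g(x)=(2+2\cosh x)\log(1+e^{-x})+x(1+e^{-x})$, an even function of linear growth. For $x\geq0$, the bound $\log(1+u)\geq u-u^2/2$ gives
\[
g''(x)=2\cosh x\,\log(1+e^{-x})+xe^{-x}-1\geq e^{-x}\bigl(\log(1+e^x)-\tfrac12\bigr)>0.
\]
So $g$ is strictly convex and Lipschitz. The spectrum is discrete, and $\lambda_{n+1}-\lambda_n<1$ for every $n\geq1$.
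\end{itemize}

\end{document}
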